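# Synchronization on rings with random slow plasticity: a cube-root law for the coupling range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local stability of synchrony in a ring of $N$ adaptively coupled phase oscillators with coupling range $P$, where every directed link draws its own plasticity rule from a distance-dependent distribution. We assume that the rules are independent and bounded, that the ring with the averaged rules is stable with a uniform margin, and that adaptation is sufficiently slow compared with the slowest phase relaxation. Under these assumptions, we determine the probability of stable synchronization as $N\to\infty$, for all $P<N/2$. It is a universal function of one parameter, given by the complex zeros of an exponential functional of Brownian motion. For any fixed nonzero level of heterogeneity, the probability tends to zero if $P\ll N^{1/3}$ and to one if $P\gg N^{1/3}$. The instability is oscillatory. It occurs even for a mixture of two rules each of which synchronizes the ring on its own.

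**Keywords:** adaptive networks, synaptic plasticity, synchronization, nonlocally coupled rings, quenched disorder, Brownian motion

## 1 Introduction

The master stability function reduces the stability problem for a synchronized network to one small equation per Laplacian eigenvalue [1]. It extends to adaptive networks in which all links obey the same plasticity rule [2]. In neurons, however, the rule varies with the location of the synapse [3]. Berner and Yanchuk [4] therefore gave each link its own rule and showed that stability is governed by two Laplacian matrices. Their modal criterion is exact when these matrices commute, as on a ring where the rule is a function of distance.

This work asks what happens if distance fixes only the *distribution* of the rule. Does the ring still behave like its average, and how many neighbors does an oscillator need for this?

Without commutativity, the available results are mainly sufficient conditions. Phase and gain criteria cover heterogeneous undirected adaptive edges [5] and have recently been extended to directed ones [6]. For links of fixed asymmetry, the explicit bounds in [6, Eqs. (21), (22)] need a normalized spectral gap bounded away from zero. On a ring, this means $P$ of order $N$. In consensus dynamics, a systematic left–right bias is known to destabilize large rings [7, 8], and neighborhoods of size $N^{2/3}$ can suffice to prevent size-induced instabilities [8]. Rings with random symmetric, non-adaptive weights are studied in [9]. The rings considered here have no systematic bias, and their two Laplacians do not commute.

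For slow adaptation, independent bounded rules, and a uniformly stable averaged ring, we find the limiting probability of stability and the limit law of the growth rate. At a fixed level of heterogeneity, the transition takes place at $P\asymp N^{1/3}$. The mechanism is that small local left–right imbalances add up to a Brownian potential. Such potentials are familiar from Sinai's random walk [10], and our characteristic function is a continuum version, at complex disorder strength, of the double sum in Derrida's solution of the nearest-neighbor ring [11]. As for critical random Schrödinger operators [12], we locate eigenvalues through the convergence of random analytic functions.

Section 2 describes the model. In section 3, we reduce the eigenvalue problem to a scalar equation, uniformly in the coupling range. In section 4, we analyze the zeros of this equation, prove the stability theorem, and apply it to a mixture of Hebbian and anti-Hebbian links. Section 5 concludes.

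## 2 Model

Following [4], we consider
$$
\dot\phi_i=\omega+\sum_j a_{ij}\kappa_{ij}\,g(\phi_i-\phi_j),\qquad 
\dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+h_{ij}(\phi_i-\phi_j)\big),\tag{1}
$$
with $i,j\in\mathbb Z_N$ and smooth $2\pi$-periodic functions $g$ and $h_{ij}$. The synchronous state has equal phases and $\kappa_{ij}=-h_{ij}(0)$. It exists when $\sum_j a_{ij}h_{ij}(0)$ does not depend on $i$. Set
$$
p_{ij}=a_{ij}g'(0)h_{ij}(0),\qquad s_{ij}=a_{ij}(gh_{ij})'(0),\qquad (L[w]\xi)_i=\sum_j w_{ij}(\xi_i-\xi_j).
$$
Thus $p_{ij}$ is the stiffness of a link with frozen weight, and $s_{ij}$ is its stiffness after the weight has relaxed.

Eliminating the weights from the linearization shows that the eigenvalues $\lambda\ne-\epsilon$ are the roots of $\det(\lambda(\lambda+\epsilon)+L[\lambda p+\epsilon s])=0$; compare [4, Proposition 1]. The constant vector contributes the factor $\lambda(\lambda+\epsilon)$. The other roots are the numbers $\lambda=\epsilon z$ for which
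$$
\big(\epsilon z(z+1)+L[zp+s]^T\big)\xi=0,\qquad \sum_i\xi_i=0\tag{2}
$$
has a nonzero solution. Let $\Lambda$ be the largest real part of an eigenvalue, after removing the zero caused by phase shifts. Synchrony is locally stable if $\Lambda<0$ and unstable if $\Lambda>0$.

Node $i$ receives links from the nodes $i+m$ with $0<|m|\le P<N/2$. Sums over $m$ have this range unless indicated otherwise. If the links are independent, equal row sums force $a_{ij}h_{ij}(0)$ to be deterministic. The randomness therefore lies in the slopes $h'_{ij}(0)$, and we write
$$
p_{i,i+m}=p_m,\qquad s_{i,i+m}=\bar s_m+\eta_{i,m},\qquad p_{-m}=p_m,\quad \bar s_{-m}=\bar s_m .
$$
The averaged ring has the symbols $\hat p(\theta)=\sum_m p_m(1-\cos m\theta)$ and $\hat s(\theta)=\sum_m\bar s_m(1-\cos m\theta)$. Define
$$
D_p=\sum_{m=1}^Pm^2p_m,\quad D_s=\sum_{m=1}^Pm^2\bar s_m,\quad v=\sum_m m^2\,\mathbb E\eta_{0,m}^2,\quad \gamma=\frac{D_s}{D_p},\quad \sigma=\frac{\sqrt{Nv}}{D_s}.
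$$

We fix $K\ge1$ and $0<\nu\le 1/10$. All other data may depend on $N$, subject to three assumptions.

**(A1) Stable average.** We have $|p_m|,|\bar s_m|\le K$, and $\hat p(\theta),\hat s(\theta)\ge K^{-1}\min(P,P^3\theta^2)$ for $|\theta|\le\pi$.

**(A2) Independent rules.** The $\eta_{i,m}$ are independent and centered, with laws depending only on $|m|$. For some $0<\delta\le K$, we have $|\eta_{i,m}|\le\delta$ and $v\ge\delta^2P^3/K$.

**(A3) Slow adaptation.** We have $0<\epsilon\le N^{-\nu}P^3/\big((1+\sigma)N^2\big)$.

Assumption (A1) holds, with a suitable $K$, whenever all $p_m$ and $\bar s_m$ lie between two positive constants. The factor $1/N$ in the coupling function of [4] is absorbed into the unit of time. In (A3), $P^3/N^2$ is the order of the slowest phase relaxation rate. The assumptions imply
$$
D_p\asymp D_s\asymp P^3,\qquad \sigma\asymp\delta\sqrt{N/P^3}.\tag{3}
$$

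## 3 Reduction to a scalar characteristic function

Let $w\in C_0[0,1]$ be a continuous real path with $w_0=0$, extended by $w_{t+1}=w_t+w_1$. We define the entire function
$$
F(\zeta;w)=\int_0^1\!\!\int_t^{t+1}e^{\zeta(w_{t'}-w_t)}\,dt'\,dt .\tag{4}
$$
Let $W^N$ be the piecewise linear path whose increment over $[k/N,(k+1)/N]$ is
$$
\Delta_k=(Nv)^{-1/2}\sum_m m\,\eta_{k,m}.
$$
In this section, we show that $F(\zeta;W^N)$ approximates a characteristic function of (2) on the set
$$
\Omega_M=\{z:\operatorname{Re}z\ge0,\ |\zeta|\le M\},\qquad\text{where }\ \zeta=\frac{\sigma\gamma}{z+\gamma}.
$$
Here $M\ge1$ is fixed and $N$ is large. Constants $c,C$ depend only on $K,\nu,M$, and $X\lesssim Y$ means $X\le(\log N)^CY$.

### 3.1 Separation of the drift

We use the transform $\tilde f(\theta)=\sum_kf_ke^{-\mathrm ik\theta}$ at the frequencies $\theta_l=2\pi l/N$, $-N/2<l\le N/2$. For a nonzero frequency, put
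$$
\Gamma(\theta)=\frac{z\hat p+\hat s}{zD_p+D_s},\qquad \mu(\theta)=\frac{z\hat p+\hat s}{\epsilon z(z+1)+z\hat p+\hat s},
$$
and let $\mu(0)=1$.

We have $\hat p\asymp\hat s\asymp\min(P,P^3\theta^2)\ge cP^3/N^2$, so $\epsilon/\hat p\to0$. Hence the denominator of $\mu$ has two negative roots, of orders $1$ and $\hat p/\epsilon$. For a small constant $d>0$, consider the enlarged domain
$$
\Omega'=\{z:\operatorname{Re}z>-d(1+|z|),\ |\zeta|<2M\}.
$$
There $|z+r|\asymp|z|+r$ whenever $-r$ is one of these roots, or $-\gamma$, or $-\hat s/\hat p$. Consequently, $\Gamma$ and $\mu$ are holomorphic on $\Omega'$, with
$$
|\Gamma|\asymp\min(P^{-2},\theta^2),\qquad|\mu|\le C,\qquad|\zeta|\,|\mu-1|\le C\sigma\epsilon N^2/P^3\le CN^{-\nu}.\tag{5}
$$

We rescale the disorder by
$$
x_{k,m}=\frac{P^3\eta_{k,m}}{zD_p+D_s},\qquad\beta_k=P^{-3}\sum_m m\,x_{k,m}=\zeta\Delta_k,\qquad\tau=\frac{\delta}{1+|z|},\qquad\varrho=\frac{\tau}{\sqrt P}.
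$$
On $\Omega'$, we have $1+|z|\ge c(1+\sigma)$. By (3), $\delta/(1+\sigma)\le C\min(1,\sqrt{P^3/N})$. It follows that
$$
|x_{k,m}|\le C\tau,\qquad\tau\le C,\qquad N\tau^2\le CP^3,\qquad\varrho\le CN^{-1/6}\,\frac{1+\sigma}{1+|z|}.\tag{6}
$$

At nonzero frequencies, equation (2) reads
$$
\tilde\xi(\theta)=\mu(\theta)P^{-3}\sum_{k,m}x_{k,m}\,\xi_k\,e^{-\mathrm ik\theta}\,\frac{e^{-\mathrm im\theta}-1}{\Gamma(\theta)}.\tag{7}
$$
To split off the singularity at $\theta=0$, define kernels $r_m$ by $\tilde r_m(0)=0$ and
$$
\tilde r_m(\theta)=\mu(\theta)P^{-3}\Big(\frac{e^{-\mathrm im\theta}-1}{\Gamma(\theta)}+\frac{\mathrm im}2\cot\frac\theta2\Big).
$$
Let $R$ be the matrix with entries $R_{ki}=\sum_mx_{i,m}r_m(k-i)$. Its $i$th column depends only on the links into node $i$.

We also write $\beta$ for multiplication by $\beta_k$, and $\mu$ for the Fourier multiplier. Put $\psi=(I-R)\xi$ and $f=\mu\beta\xi$. Then (7) says that $(e^{\mathrm i\theta}-1)\tilde\psi=\frac12(e^{\mathrm i\theta}+1)\tilde f$ for $\theta\ne0$. The columns of $R$ sum to zero, so (2) is equivalent to
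$$
\psi_{k+1}-\psi_k=\tfrac12(f_k+f_{k+1})-B/N\quad(k\in\mathbb Z_N),\qquad\sum_k\psi_k=0,\tag{8}
$$
for some constant $B$. If $\|R\|_2<1$, then
$$
f=(\beta+Q)\psi,\qquad Q=(\mu-1)\beta+\mu\beta R(I-R)^{-1}.
$$
For $Q=0$, this is a nearest-neighbor problem, whatever the value of $P$.

We need three properties of the kernels:
$$
r_{-m}(k)=r_m(-k),\qquad|\tilde r_m|\le\frac CP,\qquad\Big\|\sum_mt_mr_m\Big\|_2\le\frac CP\|t\|_2\ \text{ if }t_{-m}=-t_m.\tag{9}
$$
The first holds because $\mu$ and $\Gamma$ are even. The second follows from (5) if $|\theta|\ge1/P$. If $|\theta|<1/P$, Taylor expansion gives $\Gamma=\theta^2+O(P^2\theta^4)$, and hence $1/\Gamma=\theta^{-2}+O(P^2)$. The terms of order $m/\theta$ then cancel, leaving $O(P^2)$ in the bracket.

For the third property, there are at most $N/P$ nonzero frequencies with $|\theta|<1/P$, and at each of them $|\sum t_m\tilde r_m|\le C\|t\|_2/\sqrt P$. At the remaining frequencies, $\sum t_m=0$ gives
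$$
\Big|\sum_m t_m\tilde r_m\Big|\le\frac CP\Big|\sum_mt_me^{-\mathrm im\theta}\Big|+\frac{C\|t\|_2}{P^{3/2}|\theta|}.
$$
Parseval's identity now yields the claim.

With $r_m^i=r_m(\cdot-i)$, the second property implies
$$
\sum_m\|r_m\|_2^2\le\frac CP,\qquad\sum_{i,m}|y^Tr^i_m|^2\le\frac CP\|y\|_2^2\quad\text{for all }y.\tag{10}
$$

### 3.2 Estimate of the remainder

We measure $Q$ with the discrete $H^{1/2}$ norm and its dual under the pairing $\sum u_kf_k$:
$$
\|u\|^2=\frac1{N^2}\sum_l(1+|l|)|\tilde u(\theta_l)|^2,\qquad\|f\|_*^2=\sum_l\frac{|\tilde f(\theta_l)|^2}{1+|l|}.
$$
Cauchy–Schwarz gives $\|u\|_\infty\lesssim\|u\|$. By Parseval's identity,
$$
\|u\|^2\asymp\frac1N\sum_k|u_k|^2+\sum_{k\ne k'}\frac{|u_k-u_{k'}|^2}{\operatorname{dist}(k,k')^2},\tag{11}
$$
where the distance is taken on the ring. Therefore pointwise products satisfy
$$
\|uu'\|\lesssim\|u\|\,\|u'\|,\qquad\|uf\|_*\lesssim\|u\|\,\|f\|_*.\tag{12}
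$$

Label the nodes $0,\dots,N-1$. Let $(Sf)_k=\sum_{i<k}f_i$, and let $(\nabla y)_k=y_{k+1}-y_k$ for a sequence $y_0,\dots,y_N$. Then
$$
\Big|\sum_kf_k\Big|+\|f\|+\|Sf\|\lesssim\|f\|_*,\qquad\|\nabla y\|_*\lesssim\|y\|+|y_N|.\tag{13}
$$
If $\sum f_k=0$ and $y_N=y_0$, these bounds follow from $|e^{\mathrm i\theta_l}-1|\asymp|l|/N$, with the constant mode of $Sf$ controlled by $(Sf)_0=0$. The general case follows because the ramp $(k/N)_k$ has $\|\cdot\|\lesssim1$ and a unit coordinate vector has $\|\cdot\|_*\lesssim1$.

By the inequalities of Hoeffding, Markov and Kolmogorov, respectively, the bounds
$$
\max_k|\Delta_k|\le N^{-1/2}\log N,\qquad\|\Delta\|_*\le\log N,\qquad\max_{0\le t\le1}|W^N_t|\le\log\log N\tag{14}
$$
hold with probability tending to one.

**Proposition 1.** *Assume (A1)–(A3). With probability tending to one, we have $\|R\|_2\le N^{-3/20}$ and $\|Qu\|_*\lesssim N^{-\nu}\|u\|$ for all $z\in\Omega_M$ and all $u$.*

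*Proof.* We first fix $z\in\Omega'$. Write $X\prec Y$ if $\|X\|_{L^q}\le N^{o(1)}Y$ for every fixed $q$, uniformly in all parameters. This relation is preserved under products and under maxima over polynomially many variables.

*Step 1: norm bounds.* For independent centered variables $x_e$ bounded by $C\tau$, we use three standard inequalities.

- A linear form has $L^q$ norm at most $C_q\tau$ times the $\ell^2$ norm of its coefficients (Hoeffding).
- A quadratic form minus its mean has $L^q$ norm at most $C_q\tau^2$ times the $\ell^2$ norm of its coefficients (Hanson–Wright [13]).
- For $N\times N$ matrices $A_e$, the $L^q$ norm of $\|\sum x_eA_e\|_2$ is at most $C_q\tau\sqrt{\log N}\,\max(\|\sum A_eA_e^*\|_2,\|\sum A_e^*A_e\|_2)^{1/2}$ (matrix Hoeffding [14]).

Let $u,u'$ be Fourier modes, that is, vectors of the form $(e^{\mathrm ik\theta})_k$. By (9), the mean
$$
\mathbb E(R^2u')_k=\sum_{i,m}\mathbb Ex_{0,m}^2\,r_m(k-i)\,r_m(0)\,u'_i
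$$
is $O(\varrho^2)$. The three inequalities and (10) thus give
$$
\|R\|_2\prec\varrho,\qquad\|\beta u\|_2\prec1,\qquad\|R^ju'\|_\infty\prec1\quad(j=0,1,2).\tag{15}
$$
In the next two steps, we show that $X_n=u^T\beta R^nu'$ satisfies
$$
\mathbb E|X_n|^2\le N^{o(1)}\varrho^2\qquad(n=1,2,3).\tag{16}
$$

*Step 2: variance.* Resample one variable $x_{i,m}$, changing it by $\chi=O(\tau)$, and denote the new matrix by $R'$. Then $X_n$ changes by
$$
\chi\,mP^{-3}u_i\,(R'^{\,n}u')_i+\chi\sum_{j=0}^{n-1}\big((\beta u)^TR^jr_m^i\big)\,(R'^{\,n-1-j}u')_i .
$$
Each $R'$ has the same law as $R$. Summed over $(i,m)$, the second moments of the first term are therefore at most $C\tau^2P^{-3}N\,\mathbb E\|R\|_2^{2n}\le N^{o(1)}\varrho^2$.

In the second term, the maximum $Y$ of $|(R'^{\,n-1-j}u')_i|$ over all $i,m,j$ satisfies $Y\prec1$ by (15). By (10), the sum of squares over $(i,m)$ is at most
$$
C\tau^2P^{-1}Y^2\|\beta u\|_2^2(1+\|R\|_2)^4\prec\varrho^2 .
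$$
The Efron–Stein inequality gives $\operatorname{Var}X_n\le N^{o(1)}\varrho^2$.

*Step 3: mean.* Translation invariance gives
$$
|\mathbb EX_n|\le N\Big|\sum_{k_1,\dots,k_n}\mathbb E\big[\beta_0R_{0k_1}R_{k_1k_2}\cdots R_{k_{n-1}k_n}\big]u'_{k_n}\Big|.
$$
A term vanishes if some node occurs exactly once among $0,k_1,\dots,k_n$. Exchanging $\eta_{0,m}$ with $\eta_{0,-m}$ for all $m$ preserves the law, fixes $R_{00}$, and reverses the sign of $\beta_0$. Hence $\mathbb E[\beta_0R_{00}^j]=0$ for all $j$, and $\mathbb EX_1=\mathbb EX_2=0$.

For $n=3$, only the index triples $(k,k,0)$ and $(k,0,k)$ with $k\ne0$ remain. Put
$$
H_k=\mathbb E[\beta_0R_{k0}]=P^{-3}\sum_m m\,\mathbb Ex_{0,m}^2\,r_m(k).
$$
The first family contributes $\sum_kH_k\,\mathbb E[R_{0k}R_{kk}]$. This is zero, because by (9) the first factor is odd in $k$ and the second is even. The second family contributes at most $\max_k|H_k|\sum_k\mathbb E|R_{0k}|^2$. The last bound in (9) gives $|H_k|\le C\tau^2P^{-5/2}$. Using (6) and (10), we obtain
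$$
|\mathbb EX_3|\le CN\tau^4P^{-7/2}\le C\varrho .
$$
This proves (16).

*Step 4: uniformity in $z$.* The squared norm of $\beta R^n$, as an operator from $\|\cdot\|$ to $\|\cdot\|_*$, is at most its squared Hilbert–Schmidt norm
$$
\sum_{l,l'}\frac{|X_n(\theta_l,\theta_{l'})|^2}{(1+|l|)(1+|l'|)} .
$$
Let $T(z)$ denote either this operator norm, for $n\le3$, or $\|R\|_2$. By (15) and (16), $\mathbb ET(z)^2\le N^{o(1)}\varrho^2$.

The function $T^2$ is subharmonic. Every $z\in\Omega_M$ is the center of a disc of radius $c(1+|z|)$ contained in $\Omega'$. Therefore
$$
\mathbb E\sup_{\Omega_M}T^2\le C\int_{\Omega'}\frac{\mathbb ET(z)^2}{(1+|z|)^2}\,d^2z\le N^{-1/3+o(1)},
$$
where we used (6) and $1+|z|\ge c(1+\sigma)$. With probability tending to one, all four norms are thus at most $N^{-3/20}$ throughout $\Omega_M$, and (14) holds.

On this event, arbitrary vectors $u,u'$ satisfy
$$
|u^T\beta R^4(I-R)^{-1}u'|\lesssim N^{1/2-3/5}\|u\|_\infty\|u'\|_\infty .
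$$
Also, $\|(\mu-1)\beta u\|_*\lesssim N^{-\nu}\|u\|$ by (5), (12) and (14). The multiplier $\mu$ is bounded for $\|\cdot\|_*$, and $R(I-R)^{-1}=R+R^2+R^3+R^4(I-R)^{-1}$. The claim follows. ∎

### 3.3 The characteristic function

We can now solve the nearest-neighbor problem explicitly and treat $Q$ as a perturbation.

**Proposition 2.** *Assume (A1)–(A3). With probability tending to one, there is a function $F_N$ on $\Omega_M$, holomorphic in the interior, which vanishes exactly where (2) has a nonzero solution and satisfies*
$$
\sup_{z\in\Omega_M}|F_N(z)-F(\zeta;W^N)|\lesssim N^{-\nu}.
$$

*Proof.* We work on the event where (14) and Proposition 1 hold. Let $\mathcal If=Sf+f/2$. System (8) holds if and only if, for some $A$,
$$
\psi=u+\mathcal I(\beta+Q)\psi,\qquad u_k=A-Bk/N,\tag{17}
$$
and
$$
\sum_kf_k-B=0,\qquad\frac1N\sum_k\psi_k=0.\tag{18}
$$

First let $Q=0$ and let $u$ be arbitrary. Put
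$$
Z_k=\prod_{i<k}\frac{1+\beta_i/2}{1-\beta_i/2},\qquad y_k=\sum_{i<k}\beta_i\psi_i\qquad(0\le k\le N).
$$
Equation (17) is then a recursion with the unique solution
$$
y_k=Z_k\sum_{i<k}u_i\big(Z_i^{-1}-Z_{i+1}^{-1}\big),\qquad\psi_k=\frac{u_k+y_k}{1-\beta_k/2}=u_k+y_k+\tfrac12(\nabla y)_k .
$$
By (14), $\log Z_k=\zeta W^N_{k/N}+\sum_{i<k}e_i$ with $\sum|e_i|\lesssim N^{-1/2}$. Hence $|Z_k^{\pm1}|\lesssim1$, and $\|\log Z\|\lesssim1$ by (13). Formula (11) then gives $\|Z^{\pm1}\|\lesssim1$. From (12) and (13), we conclude that $\|\psi\|\lesssim\|u\|$.

By Proposition 1 and (13), the operator $\mathcal IQ$ has norm $\lesssim N^{-\nu}$ for $\|\cdot\|$. A Neumann series shows that (17), with the actual $Q$, has a unique solution, which is holomorphic in $z$. Compared with the case $Q=0$, the vector $\psi$ changes by $\lesssim N^{-\nu}\|u\|$ in $\|\cdot\|$, and $f$ changes by the same order in $\|\cdot\|_*$.

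Let $F_N$ be the determinant of the linear map that sends $(A,B)$ to the left-hand sides of (18). By (17), $\psi=0$ if and only if $A=B=0$. Thus $F_N$ has the stated zeros.

It remains to evaluate this map for $Q=0$. Summation by parts gives
$$
u_k+y_k=Z_k\Big(A-\frac BN\sum_{i=1}^kZ_i^{-1}\Big),
$$
and we have $\sum f_k-B=u_N+y_N-A$. Write $Z(t)=e^{\zeta W^N_t}$. Up to errors $\lesssim N^{-1/2}$, the matrix of the map is
$$
\begin{pmatrix}Z(1)-1&-Z(1)\int_0^1Z^{-1}\\[2pt] \int_0^1Z&-\iint_{t<t'}Z(t')/Z(t)\end{pmatrix}.
$$
Its determinant is
$$
\iint_{t<t'}\frac{Z(t')}{Z(t)}+Z(1)\iint_{t>t'}\frac{Z(t')}{Z(t)}=F(\zeta;W^N),
$$
where the double integrals are taken over $[0,1]^2$. ∎

## 4 Synchronization on rings with random plasticity

The eigenvalue corresponding to $\zeta$ is
$$
\lambda=\epsilon\gamma\,(\sigma/\zeta-1).\tag{19}
$$
The quantity that decides stability is therefore
$$
\Xi(w)=\sup\big(\{0\}\cup\{\operatorname{Re}(1/\zeta):F(\zeta;w)=0\}\big).
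$$
Since $F(0;w)=1$, it is finite. By Hurwitz's theorem, it is continuous on $C_0[0,1]$. Moreover, $\Xi(tw)=t\,\Xi(w)$ for $t>0$. From now on, $W$ is a standard Brownian motion.

### 4.1 Zeros of the Brownian functional

A nonconstant path can have $\Xi=0$. For example, all zeros of $F$ are imaginary when $w_t=t$. The next proposition excludes this for Brownian paths.

**Proposition 3.** *Almost surely, $\Xi(W)>0$.*

*Proof.* Let $D$ be the open disc of radius $1/4$ around $e^{\mathrm i\pi/3}$. For a compact interval $I$ of length less than one, put
$$
G_I(\zeta)=\int_Ie^{-\zeta(\max_IW-W_t)}dt .
$$

*Step 1.* We claim that, almost surely, there are $c,C>0$ and points $\zeta_n\in2^nD$, for infinitely many $n$, such that
$$
|G_I(\zeta_n)|\le Ce^{-c2^n}.\tag{20}
$$
Given the position of the maximum, the two parts of the path seen from it are independent Brownian meanders [15]. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process on the same interval [16]. It therefore suffices to prove (20) for
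$$
\int_0^{T_1}e^{-\zeta Y^1_t}dt+\int_0^{T_2}e^{-\zeta Y^2_t}dt,
$$
where $T_1,T_2>0$ and $Y^1,Y^2$ are independent such Bessel processes started at zero.

The total occupation density of each $Y^j$ is the squared modulus of a planar Brownian motion [17]. Extending both integrals to infinity thus gives
$$
G(\zeta)=\int_0^\infty e^{-\zeta y}|\mathbf B_y|^2dy,
$$
with a four-dimensional Brownian motion $\mathbf B$. Since $\inf_{t\ge T_j}Y^j_t>0$, the extension changes the sum by $O(e^{-c\operatorname{Re}\zeta})$ for $\operatorname{Re}\zeta\ge1$.

A path with $|\mathbf B_y|^2=y^2+y^5/60$ gives $G(\zeta)=2\zeta^{-3}+2\zeta^{-6}$, which vanishes at the center of $D$. Wiener measure has full support in $L^2(e^{-y/4}dy;\mathbb R^4)$, and convergence in this space implies uniform convergence of $G$ on $D$. By Hurwitz's theorem, $G$ has a zero in $D$ with positive probability.

The scaling $\mathbf B_y\mapsto\sqrt2\,\mathbf B_{y/2}$ preserves Wiener measure and is ergodic. It maps $G(\zeta)$ to $4G(2\zeta)$. Hence $G$ almost surely has zeros in infinitely many of the discs $2^nD$. This proves (20), simultaneously for all $I$ with rational endpoints.

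*Step 2.* Let $b$ be the maximum of $W_{t'}-W_t$ over $t\le t'\le t+1$. Since $W$ is not monotone, $b>\max(0,W_1)$. Every maximizer $(t_*,t_*')$ therefore has $0<t_*'-t_*<1$.

A continuous Gaussian process on a $\sigma$-compact metric space, with increments of nonzero variance between distinct points, almost surely has at most one maximizer [18, Lemma 2.6]. Thus $(t_*,t_*')$ is unique up to a common integer shift.

Choose short rational intervals $J$ and $I$ with $t_*$ and $t_*'$ in their respective interiors. Then $W_{t_*}=\min_JW$ and $W_{t_*'}=\max_IW$. For $\operatorname{Re}\zeta>0$,
$$
e^{-b\zeta}F(\zeta;W)=G_I(\zeta)\int_Je^{-\zeta(W_t-W_{t_*})}dt+O(e^{-c\operatorname{Re}\zeta}),
$$
and the integral over $J$ has modulus at most one.

Suppose that $F$ has no zero with $\operatorname{Re}\zeta>0$. Then $U(\zeta)=-\log|e^{-b\zeta}F(\zeta;W)|$ is a nonnegative harmonic function on this half-plane. By (20), $U(\zeta_n)\ge c2^n-C$. Harnack's inequality gives $U(\zeta_n)\le C\,U(2^n)$, with $C$ independent of $n$. But $U(x)=o(x)$ as $x\to+\infty$, by Laplace's method. This is a contradiction. ∎

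To obtain a limit for the probability of stability, we also have to exclude marginal cases.

**Proposition 4.** *The function $\Psi(\sigma)=\mathbb P(\sigma\,\Xi(W)<1)$ is continuous and strictly decreasing on $[0,\infty)$, with $\Psi(0)=1$ and $\Psi(\sigma)\to0$ as $\sigma\to\infty$.*

*Proof.* The limit follows from Proposition 3. The functional $\Xi$ is continuous, homogeneous and not identically zero, and Wiener measure has full support. So $\Xi(W)$ falls in every open subinterval of $(0,\infty)$ with positive probability. It remains to show that $\mathbb P(\Xi(W)=c)=0$ for each $c>0$.

Let $\Xi(w^0)=c$. Choose $r>1/c$ such that $F(\cdot\,;w^0)$ has no zero of modulus $r$. For $w$ in a small ball $\mathcal B$ around $w^0$, the number of zeros $\zeta_j$ with $|\zeta_j|<r$, counted with multiplicity, is constant. Define
$$
\Pi(w)=\prod_{j,l}\big(\zeta_j^{-1}+\zeta_l^{-1}-2c\big).
$$
This is a polynomial in the power sums $\sum_j\zeta_j^{-n}$, which are contour integrals of $\zeta^{-n}F'/F$. Hence $\Pi$ is continuous on $\mathcal B$ and analytic along each line. The zeros are symmetric under complex conjugation, so $\Pi(w)=0$ whenever $\Xi(w)=c$. On the other hand, $\Pi(tw^0)$ is a nonzero polynomial in $t$ for $t$ near one. Thus $\Pi\not\equiv0$.

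Let $\varphi$ run through a countable dense set of piecewise linear paths. The sets
$$
\{w\in\mathcal B:\ \Pi(w)=0,\ w+\varphi\in\mathcal B,\ \Pi(w+\varphi)\ne0\}
$$
cover the zero set of $\Pi$. Each of them meets every line parallel to $\varphi$ in a countable set. The conditional laws of Wiener measure on these lines are nondegenerate Gaussians, so each set has probability zero. Countably many balls $\mathcal B$ cover $\{\Xi=c\}$, which completes the proof. ∎

### 4.2 Probability of stable synchronization

We now combine the reduction of section 3 with the two propositions above.

**Theorem 5.** *Assume (A1)–(A3), and let $N\to\infty$ with any $1\le P<N/2$.*

*(a) The probabilities of stability and instability satisfy*
$$
\mathbb P(\Lambda<0)=\Psi(\sigma)+o(1),\qquad\mathbb P(\Lambda>0)=1-\Psi(\sigma)+o(1).
$$

*(b) If $\sigma\to\sigma_*\in(0,\infty]$, then*
$$
\frac{\max(\Lambda,0)}{\epsilon\gamma\sigma}\longrightarrow\max\big(\Xi(W)-1/\sigma_*,\,0\big)\quad\text{in distribution.}
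$$

*(c) The probability that $\Lambda$ is positive and attained by a real eigenvalue tends to zero.*

*In particular, for fixed $\delta$, synchrony is unstable with probability tending to one if $P/N^{1/3}\to0$. It is stable with probability tending to one if $P/N^{1/3}\to\infty$.*

*Proof.* It suffices to consider subsequences along which $\sigma\to\sigma_*\in[0,\infty]$. The variables $\sqrt N\Delta_k$ are independent and identically distributed, with mean zero, variance one and uniformly bounded fourth moments. By the theorems of Donsker and Skorokhod, we can realize the rings on one probability space so that $W^N\to W$ uniformly, almost surely. After passing to a further subsequence, the conclusion of Proposition 2 holds almost surely for each integer $M$ and all large $N$.

Write $\Xi=\Xi(W)$ and regard $F_N$ as a function of $\zeta$. By Propositions 3 and 4, $\Xi\ne1/\sigma_*$ almost surely.

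Suppose first that $\Xi<1/\sigma_*$. Then $\sigma_*$ is finite, and $F(\cdot\,;W)$ has no zero in a neighborhood of the closed disc $|\zeta-\sigma_*/2|\le\sigma_*/2$. The half-plane $\operatorname{Re}z\ge0$ is mapped into the disc $|\zeta-\sigma/2|\le\sigma/2$. Proposition 2 with $M>\sigma_*$ shows that, for large $N$, equation (2) has no nonzero solution in this half-plane. Hence $\Lambda<0$.

Suppose next that $\Xi>1/\sigma_*$, and choose $c$ strictly between these numbers. For $M>1/c$ and large $N$, the disc $\{\operatorname{Re}(1/\zeta)>c\}$ corresponds to a subset of $\Omega_M$. On this disc, $F_N\to F(\cdot\,;W)$ uniformly. Zeros cannot approach the origin, because $F(0;W)=1$. By Hurwitz's theorem, the maximum of $\operatorname{Re}(1/\zeta)$ over the zeros of $F_N$ in the disc tends to $\Xi$. Eigenvalues corresponding to points outside the disc have smaller real parts. By (19),
$$
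\frac{\Lambda}{\epsilon\gamma\sigma}\to\Xi-\frac1{\sigma_*}>0 .
$$
The maximizing zeros are nonreal for large $N$, since $F$ is positive on the real axis.

Statements (a)–(c) follow, using the continuity of $\Psi$. The final assertion follows from (3). ∎

The function $\Psi$ does not depend on the coupling function, the distance profile, or the distribution of the rules. These enter the limiting probability only through $\sigma$.

### 4.3 Mixtures of Hebbian and anti-Hebbian links

Let $g(\phi)=-\sin(\phi+\alpha)$, and let $a_{ij}=1$ on all links of the ring. Consider the two rules
$$
h_\pm(\phi)=\sin(\phi-\pi/2\pm\vartheta),\qquad\alpha,\vartheta>0,\quad\alpha+\vartheta<\pi/2 .
$$
They belong to the family used in [4] and lie on either side of its change from Hebbian to anti-Hebbian plasticity. They give $p_{ij}=\cos\alpha\cos\vartheta>0$ and $s_{ij}=\cos(\alpha\pm\vartheta)>0$.

**Corollary 6.** *Fix $\alpha$ and $\vartheta$ as above.*

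*(a) If the two rules are assigned in any way with $h_{ij}=h_{ji}$, then synchrony is stable for all $N$, $P$ and $\epsilon>0$. This includes either rule on its own.*

*(b) If each directed link chooses its rule by an independent fair coin and (A3) holds, then*
$$
\mathbb P(\Lambda<0)=\Psi\!\left(\tan\alpha\,\tan\vartheta\,\sqrt{\frac{12N}{P(P+1)(2P+1)}}\right)+o(1).
$$

*Proof.* In case (a), $L[p]$ and $L[s]$ are symmetric and positive definite on vectors with zero sum. For a unit solution of (2), we obtain
$$
\lambda^2+(\epsilon+\xi^*L[p]\xi)\lambda+\epsilon\,\xi^*L[s]\xi=0 .
$$
The coefficients are positive, so $\operatorname{Re}\lambda<0$.

In case (b), we have $p_m=\bar s_m=\cos\alpha\cos\vartheta$ and $\eta_{i,m}=\pm\sin\alpha\sin\vartheta$. Theorem 5 applies with the stated value of $\sigma$. ∎

Part (a) is the usual positivity argument for undirected networks; compare [5]. Together with part (b), it shows that the instability comes from differences between the two directions of a connection. Two arbitrarily similar rules are enough.

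The example also shows that the first-order criterion of [4, Proposition 2] can fail when the Laplacians do not commute. That criterion keeps only the diagonal of $L[s]$ in an eigenbasis of $L[p]$. In the Fourier basis, it gives
$$
\lambda^2+(\epsilon+\hat p(\theta))\lambda+\frac\epsilon N\sum_{i,m}s_{i,i+m}(1-e^{\mathrm im\theta})=0 .
$$
For $\theta\ne0$, the last sum has positive real part. The criterion therefore predicts stability for every realization once $\epsilon$ is small. By Corollary 6(b), the fraction of unstable realizations tends to one if $P\ll N^{1/3}$. The discarded terms are of order $\epsilon^2$, but at $\lambda=O(\epsilon)$ they are as large as the retained product of $N$ factors. The circulant examples of [4] are not affected.

## 5 Conclusions

We have determined when a large ring with independent, distance-dependent plasticity rules inherits the stability of its average. Under (A1)–(A3), the answer depends on the single parameter $\sigma\asymp\delta\sqrt{N/P^3}$, which measures the left–right imbalance accumulated around the ring. The zeros of the Brownian functional (4) take over the role that Laplacian eigenvalues play in the master stability approach. At fixed heterogeneity, stability has probability tending to one if and only if $P/N^{1/3}\to\infty$.

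The result is local, and it requires adaptation to be slower than all phase relaxation. For short coupling ranges, $\epsilon$ must therefore decrease with $N$. The limit of large rings at fixed $\epsilon$, lattices of higher dimension, and the nonlinear states that emerge from the oscillatory instability remain open.
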